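# DIJOINS AND STRONG ORIENTATIONS OF BIDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

Let $G$ be a bidirected graph with a root $r$. That is, each end of each edge has a sign, and *reversing* an edge changes both its signs. Call $G$ *strong* if each vertex other than $r$ can be reached from $r$, with either sign, by a trail that changes sign at each intermediate vertex.

Making $G$ strong by reversing an edge set of minimum weight contains Giles' matching forest problem, and hence nonbipartite matching. It also contains the dijoin problem of Lucchesi and Younger.

We give a randomized algorithm for this problem, polynomial in the size of $G$ and the largest absolute value of the integer weights. It extends to $k$-dijoins in any connected bidirected graph, and to $k$-strong orientations of $(4k-2)$-edge-connected bidirected graphs. The proof characterizes these orientations by skew-symmetric matrices with a prescribed kernel. If trails are replaced by walks, the problem is NP-hard, even with small weights.

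## 1. Introduction

Giles [12] showed that matchings and branchings can be optimized together, as matching forests in a mixed graph, and Schrijver [22] proved that Giles' inequalities are totally dual integral. Király and Yokoi [14] developed a covering version, which contains bibranchings.

On the directed side, branchings and bibranchings are only the beginning. Both are special cases of dijoins, the subject of the theorem of Lucchesi and Younger [19]. Edmonds and Giles [6] and Frank [9], [10] carried this theory on to minimum-weight $k$-dijoins and $k$-arc-connected orientations. It does not cover nonbipartite matching. So one may ask whether the unification begun by Giles reaches the dijoin problem itself.

In this paper we show that, algorithmically, it does. The setting is that of the bidirected graphs of Edmonds and Johnson [7]. We first give the definitions.

A *bidirected graph* $G$ has a vertex set $V\cup\{r\}$, where $r\notin V$ is the *root*, and an edge set $E$. Parallel edges are allowed, but loops are not. Each end of each edge has a sign $+$ or $-$. An *arc* has sign $-$ at its tail and $+$ at its head. Connectivity and edge-connectivity refer to the underlying undirected graph.

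For $F\subseteq E$ define $a(F)\in\mathbb Z^V$ by

(1) $a(F)(v):=$ the number of $+$ ends minus the number of $-$ ends of $F$ at $v$.

A *walk* does not have $r$ as an intermediate vertex, and at each intermediate vertex it enters and leaves by ends of opposite signs. It *reaches* its last vertex with the sign of its last end. A *trail* is a walk without repeated edges. Write $\|\cdot\|$ for the $\ell_1$-norm and $\chi^v$ for a unit vector. Then:

(2) each $F\subseteq E$ contains a union $F'$ of at most $\|a(F)\|$ edge-disjoint trails with $a(F')=a(F)$.

To see this, pair as many $+$ ends of $F$ with $-$ ends as possible at each $v\in V$. From each unpaired end, follow the pairing until another unpaired end or $r$ is met.

Call $G$ *$k$-strong* if

(3) for each $d\in\mathbb Z^V$ with $\|d\|\le k$ there is an $F\subseteq E$ with $a(F)=d$.

By the argument for (2), $G$ is 1-strong, or *strong*, if and only if each $v\in V$ is reached with each sign by a trail starting at $r$. By the max-flow min-cut theorem, a directed graph is $k$-strong if and only if it is $k$-arc-connected.

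For $J\subseteq E$, let $G_J$ arise from $G$ by reversing the edges in $J$. Our problem is:

(4) given $G$, $k\ge1$, $R\subseteq E$ and $w:R\to\mathbb Z$, find a set $J\subseteq R$ of minimum weight such that $G_J$ is $k$-strong.

The edges outside $R$ are called *fixed*.

Similarly, call $J\subseteq E$ a *$k$-dijoin* if each $d\in\mathbb Z^V$ with $\|d\|\le k$ equals $\sum_e y_e\,a(\{e\})$ for some $y\in\mathbb Z^E$ with $y_e\ge-1$ on $J$ and $y_e\ge0$ elsewhere. In a connected directed graph, this says that $J$ contains at least $k$ arcs of each directed cut.

We call a minimization problem *solvable* if it has a randomized algorithm with the following properties. It runs in time polynomial in the size of $G$, in $k$, and in $\max|w(e)|$. It never returns an infeasible set. If a feasible set exists, it returns an optimum one with probability at least $\frac12$. We prove that the following are solvable:

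(5) (i) problem (4) with $k=1$, for every bidirected graph;

(ii) the minimum-weight $k$-dijoin problem, for every $k$ and every connected bidirected graph;

(iii) problem (4) for every $k$, if $G$ is $(4k-2)$-edge-connected.

So the minimum-size versions of (i) and (iii) take randomized polynomial time, as does that of (ii) with $k$ in unary. For arbitrary nonnegative weights we obtain a randomized fully polynomial approximation scheme. In Section 5 we derive the matching forest problem from (i).

These results do not replace the classical ones, which are deterministic, allow weights in binary, and come with min-max relations. We obtain no polyhedral description. Moreover, for $k\ge2$ the connectivity assumption in (iii) is stronger than the $2k$ that is necessary in the directed case.

The structure of rooted trail connectivity in a given bidirected graph was studied by Abrishami, Bowler, Joó, Reich, and Tao [1]. Ando, Fujishige, and Nemoto [2] studied strong connectivity defined by walks, and Matsuoka and Sato [20] studied attaining it by adding few new signs or edges. We know of no earlier algorithm for (4) in bidirected graphs. In Section 6 we show that the choice of trails matters: with walks the problem is NP-hard.

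The proof starts from Tutte's representation of matchings by skew-symmetric matrices [25]. The new step is to prescribe $k$ kernel vectors, the same for all orientations. This turns all the conditions in (3) into the nonvanishing of one principal Pfaffian of one matrix. Problem (4) then becomes a weighted case of linear delta-matroid parity (Geelen, Iwata, and Murota [11]). That last problem we treat by known methods (Lovász [17], Mulmuley, Vazirani, and Vazirani [21], Camerini, Galbiati, and Maffioli [5], Koana and Wahlström [15]).

Related ideas are Lovász's generic hyperplane sections [16], the orthogonal representations of Lovász, Saks, and Schrijver [18], and the algebraic treatment of factor-criticality by Szegedy and Szegedy [24].

## 2. Skew-symmetric matrices with a prescribed kernel

Let $\mathcal S:=\{a(F)\mid F\subseteq E\}$. Call $m\in\mathbb Z^V$ *$k$-deep* if $m+d\in\mathcal S$ for each $d\in\mathbb Z^V$ with $\|d\|\le k$. In $G_J$, the vector (1) of an edge set $F$ is $a(F\triangle J)-a(J)$. Hence:

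(6) $G_J$ is $k$-strong if and only if $a(J)$ is $k$-deep.

Let $\widetilde V:=\{v^+,v^-\mid v\in V\}\cup\{r\}$. Let $x\mapsto\bar x$ interchange $v^+$ and $v^-$, and fix $r$. We identify an end of sign $\sigma$ at $v\in V$ with $v^\sigma$, and any end at the root with $r$. Thus each edge $e$ has two ends $x_e,y_e\in\widetilde V$, named in any order.

For $b\in\mathbb Z_+^{\widetilde V}$ define $\partial b(v):=b(v^+)-b(v^-)$ for $v\in V$, and
$$Z(b):=\{(x,i)\mid x\in\widetilde V,\ 1\le i\le b(x)\}.$$
Let $L_x$ be the subspace of $\mathbb C^{Z(b)}$ belonging to the indices $(x,i)$. A *parameter* for $b$ is a triple $\xi=(\alpha,\beta,Q)$ such that

- $\alpha_e\in L_{x_e}$ and $\beta_e\in L_{y_e}$ for each $e\in E$;
- $Q$ is a skew-symmetric $Z(b)\times Z(b)$ matrix whose $(x,y)$ block is zero unless $y=\bar x$.

Define

(7) $\displaystyle T(\xi):=Q+\sum_{e\in E}(\alpha_e\beta_e^{\mathsf T}-\beta_e\alpha_e^{\mathsf T}).$

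Suppose that $b(x)\ge k$ for all $x$. For $i=1,\dots,k$, let $s_i$ be the sum of the unit vectors with index $(x,i)$, over all $x\in\widetilde V$. Let $S$ be the matrix with columns $s_1,\dots,s_k$, and set

(8) $\mathcal V_k(b):=\{\xi\mid T(\xi)S=0\}.$

We write $T[X]$ for the principal submatrix of $T$ on an index set $X$. Deleting indices from a parameter gives, after renumbering, a parameter for a smaller vector $b'$, and its matrix is the corresponding principal submatrix. If only indices $(x,i)$ with $i>k$ are deleted, this maps $\mathcal V_k(b)$ into $\mathcal V_k(b')$. The map is onto, since we can extend by zeros.

**Lemma 1.** *(i) If $T(\xi)$ is nonsingular for some parameter $\xi$ for $b$, then $\partial b\in\mathcal S$.*

*(ii) Let $\xi\in\mathcal V_k(b)$ and $K=\{(x_1,1),\dots,(x_k,k)\}$, where $x_1,\dots,x_k\in\widetilde V$ need not be distinct. Then $T(\xi)$ has corank $k$ if and only if $T(\xi)[Z(b)\setminus K]$ is nonsingular.*

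**Proof.** (i) View $T(\xi)$ as a 2-form. It is the sum of the terms $\alpha_e\wedge\beta_e$ and of one decomposable term for each pair of opposite nonzero entries of $Q$. Its top exterior power is nonzero, so there is a set of terms whose vectors form a basis. Exactly $b(x)$ of these vectors lie in $L_x$. The terms from $Q$ contribute equally to $L_{v^+}$ and $L_{v^-}$. So the edges among the chosen terms form a set $F$ with $a(F)=\partial b$.

(ii) Let $T:=T(\xi)$. As $S$ has rank $k$, the corank of $T$ is at least $k$. This gives sufficiency.

Conversely, let the corank be $k$, and let $u$ vanish on $K$ while $Tu$ vanishes outside $K$. The rows of $S$ in $K$ form an identity matrix. So $S^{\mathsf T}Tu=0$ gives $Tu=0$. Hence $u$ is a linear combination of $s_1,\dots,s_k$. Since $u$ vanishes on $K$, it is zero. ∎

The following lemma is where the edge-connectivity is needed. Topological terms refer to the Zariski topology.

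Let $\mathcal M$ be the space of $Z(b)\times k$ matrices $N$ with $S^{\mathsf T}N$ skew-symmetric, and let $q:=\dim\mathcal M$. For fixed $\alpha$, the map
$$\Phi_\alpha:(\beta,Q)\mapsto T(\alpha,\beta,Q)S$$
is linear, with values in $\mathcal M$.

**Lemma 2.** *Let $G$ be $(4k-2)$-edge-connected and let $b(x)\ge k$ for all $x$. Then $\mathcal V_k(b)$ is irreducible, and its points with $\Phi_\alpha$ surjective are dense in it.*

**Proof.** For $k=0$ the variety is a linear space, so let $k\ge1$. Let $\mathcal A$ be the space of all $\alpha$, and let $\delta(\alpha)$ be the codimension of the image of $\Phi_\alpha$ in $\mathcal M$. We first show that $\delta(\alpha)$ is the dimension of the space of families $X=(X_x\mid x\in\widetilde V)$ of $k\times k$ matrices satisfying

(9) (i) $X_r=0$, and $X_{\bar x}=X_x^{\mathsf T}$ for each $x$;

(ii) $\hat\alpha_e^{\mathsf T}(X_{x_e}-X_{y_e}^{\mathsf T})=0$ for each $e\in E$.

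Here $\hat\alpha_e$ consists of the coordinates $(x_e,1),\dots,(x_e,k)$ of $\alpha_e$.

Each linear functional on the $Z(b)\times k$ matrices has the form $N\mapsto\operatorname{tr}(Y^{\mathsf T}N)$. It vanishes on $\mathcal M$ if and only if $Y=SC$ with $C$ symmetric. Put $\Omega:=YS^{\mathsf T}-SY^{\mathsf T}$. For skew-symmetric $T$, the value $\operatorname{tr}(Y^{\mathsf T}TS)$ is half the sum of the entrywise products of $T$ and $\Omega$. So the functional vanishes on the image of $\Phi_\alpha$ if and only if the blocks of $\Omega$ satisfy

(10) $\Omega_{x\bar x}=0$ for each $x$, and $\alpha_e^{\mathsf T}\Omega_{x_ey_e}=0$ for each $e$.

Now $\Omega_{xy}=Y_xS_y^{\mathsf T}-S_xY_y^{\mathsf T}$, where the block $S_x$ is an identity matrix followed by zero rows. So the first condition in (10) says that $Y_x=S_xX_x$, with $X_{\bar x}=X_x^{\mathsf T}$, for all $x$. The second condition then becomes (9)(ii). In particular $X_r$ is symmetric, and subtracting $SX_r$ from $Y$ gives the unique representative with $X_r=0$. This proves the description of $\delta(\alpha)$.

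We next show:

(11) the set of pairs $(\alpha,X)$ satisfying (9) with $X\ne0$ has dimension less than $\dim\mathcal A$.

It suffices to consider those pairs for which the ranks $\rho(e)$ of the matrices $D_e:=X_{x_e}-X_{y_e}^{\mathsf T}$ have prescribed values. Let $B$ be a spanning tree of $G$ minimizing $\rho(B)$. By (9)(i), the matrices $D_e$ with $e\in B$ determine $X$. Hence $\rho(B)>0$, and the possible $X$ form a set of dimension at most
$$\sum_{e\in B}\rho(e)(2k-\rho(e))\le(2k-1)\rho(B).$$
For each such $X$, condition (9)(ii) confines $\alpha$ to a subspace of codimension $\rho(E)$.

For $t\ge1$, let $c_t$ be the number of components of the spanning subgraph formed by the edges with $\rho(e)<t$. Then $B$ has exactly $c_t-1$ edges with $\rho(e)\ge t$. If $c_t\ge2$, then $G$ has at least $(2k-1)c_t$ such edges, by the edge-connectivity. As $\rho(B)>0$, we have $c_1\ge2$. Summing over $t$ gives $\rho(E)>(2k-1)\rho(B)$. This proves (11).

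Let $\mathcal A_j:=\{\alpha\mid\delta(\alpha)=j\}$. By (11), $\dim\mathcal A_j+j<\dim\mathcal A$ for each $j\ge1$ with $\mathcal A_j\neq\emptyset$. So the open set $\mathcal A_0$ is nonempty.

Let $p$ be the dimension of the space of pairs $(\beta,Q)$. For $j\ge1$, the part of $\mathcal V_k(b)$ above $\mathcal A_j$, if nonempty, has dimension
$$\dim\mathcal A_j+p-q+j<\dim\mathcal A+p-q.$$
On the other hand, $\mathcal V_k(b)$ is defined by $q$ equations, so each of its irreducible components has dimension at least $\dim\mathcal A+p-q$. Hence the part above $\mathcal A_0$ is dense. This part is a vector bundle over $\mathcal A_0$, and therefore irreducible. ∎

## 3. A rank characterization and an exchange property

Call $b\in\mathbb Z_+^{\widetilde V}$ *$k$-ample* if $b(x)\ge|E|+k$ for all $x$ and $\|b\|\equiv k\pmod 2$.

**Theorem 1.** *Let $k\geq 0$, let $G$ be $(4k-2)$-edge-connected, and let $b$ be $k$-ample. Then $\partial b$ is $k$-deep if and only if $T(\xi)$ has corank $k$ for some $\xi\in\mathcal V_k(b)$.*

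**Proof.** To see sufficiency, let $\|d\|\le k$. Choose $x_1,\dots,x_k\in\widetilde V$ with $\partial(\chi^{x_1}+\dots+\chi^{x_k})=-d$, taking $k-\|d\|$ of them equal to $r$. By Lemma 1(ii), deleting the indices $(x_i,i)$ leaves a nonsingular matrix. By Lemma 1(i), $\partial b+d\in\mathcal S$.

We prove necessity by induction on $k$.

Let $k=0$ and $\partial b=a(F)$. Take the vectors $\alpha_e,\beta_e$ for $e\in F$ to be distinct unit vectors, and take the others zero. The numbers of unused indices at $v^+$ and $v^-$ are equal for each $v\in V$. The number at $r$ is even, as $\|b\|$ is even. So we can pair the unused indices, matching those at $x$ with those at $\bar x$. Let $Q$ have entries $\pm1$ at these pairs and zeros elsewhere. Then $T(\xi)$ is nonsingular.

Now let $k\ge1$ and $n:=\|b\|$. For $x\in\widetilde V$ let $z_x:=(x,b(x))$ be the last index at $x$. The vector $b-\chi^x$ is $(k-1)$-ample, and $\partial(b-\chi^x)$ is $(k-1)$-deep. By the induction hypothesis and extension by zeros, some $\xi\in\mathcal V_{k-1}(b)$ satisfies

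(12) $\operatorname{rank}T(\xi)[Z(b)\setminus\{z_x\}]\ge n-k$.

This is an open condition, and $\mathcal V_{k-1}(b)$ is irreducible by Lemma 2. So one point $\xi=(\alpha,\beta,Q)$ of $\mathcal V_{k-1}(b)$ satisfies (12) for all $x$. Let $T:=T(\xi)$.

The rank of $T$ is at least $n-k$ by (12). It is at most $n-k+1$, since $s_1,\dots,s_{k-1}$ are in the kernel. As both $n-k$ and the rank of a skew-symmetric matrix are even, the rank is $n-k$. So the kernel has a basis $s_1,\dots,s_{k-1},t$. Then:

(13) $t(z_x)\ne0$ for each $x\in\widetilde V$.

For otherwise all $k$ basis vectors vanish at $z_x$. They then give $k$ independent kernel vectors of the matrix in (12), which has order $n-1$. This contradicts (12).

By (13), the components of $s_1,\dots,s_{k-1},t$ in $L_x$ are linearly independent, for each $x$. So there is an invertible matrix $P$, mapping each $L_x$ to itself, with $Ps_i=s_i$ for $i<k$ and $Ps_k=t$. Then $P^{\mathsf T}TP$ is the matrix of the parameter $(P^{\mathsf T}\alpha,P^{\mathsf T}\beta,P^{\mathsf T}QP)$, and its kernel is spanned by $s_1,\dots,s_k$. ∎

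First, this implies an exchange property. A *step* from $m$ towards $m'$ is a vector $d=\pm\chi^v$ with $\|m+d-m'\|<\|m-m'\|$.

**Theorem 2.** *Let $G$ be $(4k-2)$-edge-connected, let $m$ and $m'$ be $k$-deep, and let $d$ be a step from $m$ towards $m'$. Then $m+d$ is $k$-deep, or $m+d+d'$ is $k$-deep for some step $d'$ from $m+d$ towards $m'$.*

By (6), this says that the vectors $a(J)$ with $G_J$ $k$-strong, if there are any, form a jump system in the sense of Bouchet and Cunningham [4].

**Proof.** Let $N:=2|E|+k$. Choose $k$-ample $b$ and $b'$ with $\partial b=m$ and $\partial b'=m'$, both equal to $N$ at each $v^-$. Let $c$ be their coordinatewise maximum, and let $K:=\{(r,1),\dots,(r,k)\}$. Put $X:=Z(b)\setminus K$ and $X':=Z(b')\setminus K$. By Theorem 1 and Lemmas 1 and 2, there is a $\xi\in\mathcal V_k(c)$ such that $T:=T(\xi)$ is nonsingular both on $X$ and on $X'$.

Let $d=\pm\chi^v$, and choose an index $z\in X\triangle X'$ at $v^+$. By Bouchet's exchange theorem for the nonsingular principal submatrices of a skew-symmetric matrix [3], there is a $z'\ne z$ in $X\triangle X'$ with $T[X\triangle\{z,z'\}]$ nonsingular. Apply Lemma 1(ii) and Theorem 1 to this index set. If $z'$ is at $r$ we obtain the first alternative, and otherwise the second. ∎

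## 4. Minimum-weight strong orientations and dijoins

**Theorem 3.** *Problem (4) is solvable for $(4k-2)$-edge-connected bidirected graphs. That is, a randomized algorithm finds an optimum solution, if one exists, with probability at least $\frac12$, in time polynomial in the size of $G$, $k$ and $\max|w(e)|$, and it never returns an infeasible set.*

**Proof.** Let $b_0$ be equal to $|E|+k$ everywhere, increased by 1 at $r$ if this is needed to make it $k$-ample. For $J\subseteq R$ let
$$b_J:=b_0+\sum_{e\in J}(\chi^{x_e}+\chi^{y_e}).$$
Then $b_J$ is $k$-ample and $\partial b_J=a(J)$.

Let $Z:=Z(b_R)$ and $K:=\{(r,1),\dots,(r,k)\}$. Split $Z\setminus Z(b_0)$ into pairs $\{z_e,z_e'\}$, one for each $e\in R$, with $z_e$ at $x_e$ and $z'_e$ at $y_e$. Let $Z_J$ consist of $Z(b_0)$ and the pairs of the edges in $J$. For $\xi\in\mathcal V_k(b_R)$ define
$$P_J(\xi):=\operatorname{Pf}T(\xi)[Z_J\setminus K].$$
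Restriction to $Z_J$ maps $\mathcal V_k(b_R)$ onto $\mathcal V_k(b_J)$. So (6), Lemma 1(ii) and Theorem 1 give:

(14) $G_J$ is $k$-strong if and only if $P_J$ is not identically zero on $\mathcal V_k(b_R)$.

We choose a random integer point $\xi$ of $\mathcal V_k(b_R)$ as follows. Let $q$ be as in Section 2, so that $q\le k|Z|$, and let $N:=2(q+2)|Z|$. Choose the coordinates of $\alpha$ independently and uniformly from $\{1,\dots,N\}$. Compute an integer basis of the kernel of $\Phi_\alpha$. Let $(\beta,Q)$ be a linear combination of this basis, with coefficients chosen in the same way. Then:

(15) for each $J\subseteq R$ with $G_J$ $k$-strong, $P_J(\xi)=0$ has probability at most $\frac14$.

To see this, use (14) and Lemma 2 to choose a point $(\alpha^0,\eta^0)$ of $\mathcal V_k(b_R)$, where $\eta^0=(\beta^0,Q^0)$, at which $P_J\ne0$ and $\Phi_{\alpha^0}$ is surjective. The map $\Phi_\alpha$ is given by a matrix with $q$ rows whose entries have degree at most 1 in $\alpha$. Choose a $q\times q$ minor $\Delta(\alpha)$ with $\Delta(\alpha^0)\ne0$.

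Define a vector $\eta(\alpha)$ in the kernel of $\Phi_\alpha$ by taking it equal to $\Delta(\alpha)\eta^0$ outside the columns of this minor, and finding the other coordinates by Cramer's rule. Its coordinates are polynomials of degree at most $q$, and $\eta(\alpha^0)=\Delta(\alpha^0)\eta^0$. Since $P_J$ is homogeneous in $(\beta,Q)$, the polynomial
$$f(\alpha):=P_J(\alpha,\eta(\alpha))$$
is nonzero. Its degree is at most $\frac12(q+1)|Z|$. Whenever $f(\alpha)\ne0$, the function $P_J(\alpha,\cdot)$ is a nonzero polynomial of degree at most $\frac12|Z|$ on the kernel of $\Phi_\alpha$.

A nonzero polynomial of degree $D$ vanishes at a random point of our grid with probability at most $D/N$ (Schwartz [23]). Applying this twice bounds the probability in (15) by $(q+2)|Z|/2N=\frac14$. This proves (15).

Next choose $\pi(e)\in\{1,\dots,4|R|\}$ independently and uniformly for $e\in R$, and put
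$$w':=(4|R|^2+1)w+\pi.$$
Assume that a feasible set exists. By the isolation lemma [21], with probability at least $\frac34$ exactly one of the $w$-optimum feasible sets minimizes $\pi$. This set $J^*$ is then the unique feasible set minimizing $w'$. As $\xi$ is independent of $\pi$, (15) shows that with probability at least $\frac12$ we have both uniqueness and $P_{J^*}(\xi)\ne0$. Suppose that this is the case.

Let $Y(\theta)$ be the skew-symmetric matrix on $Z\setminus K$ with entry $\theta^{w'(e)}$ at $(z_e,z'_e)$, the opposite entry at $(z_e',z_e)$, and zeros elsewhere. Expanding the Pfaffian gives

(16) $\displaystyle\operatorname{Pf}\big(T(\xi)[Z\setminus K]+Y(\theta)\big)=\sum_{J\subseteq R}\pm P_J(\xi)\,\theta^{w'(R\setminus J)}.$

By (14), only feasible sets contribute. So $J^*$ gives the unique term of highest degree. Replacing the two entries of $e$ in $Y(\theta)$ by zero removes exactly the terms with $e\notin J$. Hence $e\in J^*$ if and only if this replacement leaves the degree unchanged.

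The squares of these Pfaffians are determinants. They are Laurent polynomials whose exponents are at most $2\sum_e|w'(e)|$ in absolute value, so we can compute them by interpolation within the stated time.

The algorithm forms the set $J$ of those $e$ for which the degree is unchanged, and returns it if $P_J(\xi)\ne0$. By (14), any returned set is feasible. ∎

For $k=1$ the connectivity assumption can be dropped.

**Corollary 1.** *For $k=1$, problem (4) is solvable for all bidirected graphs.*

**Proof.** We can assume that $G$ is connected. Let $C$ be a component of the graph obtained by deleting all bridges. If $C$ contains $r$, let $G^C:=C$. Otherwise let $e_C$ be the bridge leaving $C$ towards $r$, and let $G^C$ consist of $C$ and $e_C$, with the outer end of $e_C$ moved to $r$. The edge sets of the $G^C$ partition $E$.

A trail from $r$ to a vertex of $C$ does not leave $C$ after entering it. So if $G$ is strong, each $G^C$ is strong. The converse follows by induction along the tree of bridges, since the outer end of $e_C$ is at $r$ or at a vertex reached with both signs by trails that avoid $e_C$ and $C$. The same holds for each $G_J$. So we can treat the $G^C$ separately.

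If $e_C$ exists, try each of its at most two permitted orientations. Fix $e_C$ in that orientation and add a fixed parallel copy. This does not affect being strong, since a trail from $r$ to a vertex in $V$ has only one edge at $r$. The graph is now 2-edge-connected, and Theorem 3 applies. Repeating each call $O(\log|E|)$ times gives the required probability. ∎

**Corollary 2.** *The minimum-weight $k$-dijoin problem is solvable for all connected bidirected graphs.*

**Proof.** Let $G'$ arise from $G$ by adding $4k$ fixed parallel copies of each edge. By Theorem 3, it suffices to show that $J\subseteq E$ is a $k$-dijoin if and only if $G'_J$ is $k$-strong. Sufficiency is direct.

To see necessity, let $y$ represent $d$ as in the definition of $k$-dijoin. Take $y_e$ copies of $e$ if $y_e\ge0$, and the reverse of $e$ if $y_e=-1$. By (2), we can reduce this collection to at most $k$ trails. If one of them traverses two copies of an edge in the same direction, delete the part from the beginning of the first copy to the beginning of the second. This does not change the vector (1). Finally at most $2k$ copies of each edge remain, and these are available in $G'_J$. ∎

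We remark that the size of the weights matters only in evaluating (16). The reduction to linear delta-matroid parity does not depend on them. The algorithm of Iwata and Kobayashi [13] for arbitrary weights concerns linear matroids, and does not apply directly.

For nonnegative weights of any size, rounding gives a solution within a factor $1+\varepsilon$, in randomized time polynomial in the input size, $k$ and $1/\varepsilon$. Try each possible largest weight $\mu$ in an optimum solution, including $\mu=0$, and fix the heavier edges. If $\mu>0$, round the other weights up to multiples of $\varepsilon\mu/|R|$.

## 5. Matching forests

A *matching forest* in a mixed graph $(U,M,A)$, with undirected edges $M$ and arcs $A$, is a circuit-free set $F\subseteq M\cup A$ in which each vertex is a head at most once. Here both ends of an undirected edge count as heads. We show that finding a matching forest of maximum weight, for integer weights $c$, is a case of (5)(i).

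Let $V$ consist of $U$ and a new vertex $n_f$ for each $f\in A$. The fixed edges are:

- for each $v\in V$, an edge $rv$ with sign $-$ at $v$;
- for each $f=(u,v)\in A$, an arc $(u,n_f)$.

Let $\Lambda:=1+\sum_e|c(e)|$. The edges in $R$ are:

- for each $v\in U$, a second edge $rv$ with sign $-$ at $v$, of weight $\Lambda$;
- for each $e=uv\in M$, an edge $uv$ with two signs $-$, of weight $2\Lambda-c(e)$;
- for each $f=(u,v)\in A$, an arc $(v,n_f)$, of weight $\Lambda-c(f)$.

So a set $J\subseteq R$ corresponds to a set $U_0\subseteq U$ and a set $F\subseteq M\cup A$. Then:

(17) $G_J$ is strong if and only if each vertex in $U$ is reachable along $F\cap A$ from $U_0$ or from an end of an edge in $F\cap M$.

Indeed, the fixed edges at $r$ reach each vertex with sign $-$. A vertex in $U_0$ is reached with sign $+$ by its reversed edge. An end $v$ of $uv\in F\cap M$ is reached with sign $+$ by the fixed edge $ru$ followed by the reversed edge $uv$. Continuing along directed paths gives sufficiency.

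Conversely, take a trail reaching $v\in U$ with sign $+$. Consider its last edge that is not a forward arc within $V$. This edge arrives with sign $+$, so it corresponds to an element of $U_0$ or of $F\cap M$. The rest of the trail follows arcs of $F\cap A$. This proves (17).

Now $w(J)=\Lambda h-c(F)$, where $h:=|U_0|+2|F\cap M|+|F\cap A|$. By (17), each feasible $J$ has $h\ge|U|$. The feasible sets with $h=|U|$ are precisely those where $F$ is a matching forest and $U_0$ is the set of vertices that are not heads. By the choice of $\Lambda$, each optimum $J$ has $h=|U|$. So it gives a matching forest of maximum weight.

## 6. Walks instead of trails

In a directed graph, walks and trails reach the same vertices. So the directed problem has a second natural extension to bidirected graphs. That extension is hard.

**Theorem 4.** *Given $G$, $R$ and an integer $\ell$, it is NP-complete to decide if there is a $J\subseteq R$ with $|J|\le\ell$ such that in $G_J$ each $v\in V$ is reached with each sign by a walk starting at $r$.*

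**Proof.** Write $v$ for $v^+$ and $\bar v$ for $v^-$. Let $x\Rightarrow y$ denote an edge with ends $\bar x$ and $y$. It lets a walk proceed from $x$ to $y$, and from $\bar y$ to $\bar x$. Its reverse is $y\Rightarrow x$. So reachability by walks is reachability in a directed graph on the signed vertices, and the problem belongs to NP.

Given a directed graph $(U,A)$ and distinct vertices $p_1,p_2,t_1,t_2$, it is NP-complete to decide if there exist vertex-disjoint $p_1$–$t_1$ and $p_2$–$t_2$ paths (Fortune, Hopcroft, and Wyllie [8]). We can assume that each vertex is reachable from $\{p_1,p_2\}$. Then the paths exist if and only if

(18) there is a spanning branching with roots $p_1,p_2$ in which $t_i$ belongs to the tree of $p_i$, for $i=1,2$.

Let $V$ consist of $U$, a vertex $z$, and a vertex $n_f$ for each $f\in A$. The fixed edges are:

- an edge $rz$ with sign $+$ at $z$;
- $u\Rightarrow z$ for each $u\in U$;
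- $u\Rightarrow n_f$ and $n_f\Rightarrow z$ for each $f=(u,v)\in A$;
- the three edges $z\Rightarrow\bar t_1$, $\ \bar p_1\Rightarrow p_2$, $\ t_2\Rightarrow\bar p_2$.

Let $R$ consist of an edge $v\Rightarrow n_f$ for each $f=(u,v)\in A$, and let $\ell:=|U|-2$. We identify subsets of $R$ with subsets of $A$.

If $J$ is a branching as in (18), then $G_J$ has a walk from $r$ passing successively through
$$z,\ \bar t_1,\ \bar p_1,\ p_2,\ t_2,\ \bar p_2,\ p_1,\ t_1,\ \bar z.$$
From $p_1$ and $p_2$ we reach all vertices with sign $+$, and from $\bar z$ all vertices with sign $-$.

Conversely, let $J$ be a solution. A vertex $v\in U\setminus\{p_1,p_2\}$ is reached with sign $+$ only by way of $u,n_f,v$ for some $f=(u,v)\in J$. So each vertex of $(U,J)$ is reachable from $\{p_1,p_2\}$. As $|J|\le|U|-2$, the set $J$ is a spanning branching with roots $p_1,p_2$. Let $(U_1,J_1)$ and $(U_2,J_2)$ be its trees, with $p_1\in U_1$ and $p_2\in U_2$.

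Choose $\{i,j\}=\{1,2\}$ with $t_1\in U_j$, and consider the set
$$\{z\}\cup U_i\cup\{n_f\mid f\notin J_j\}\cup\{\bar v\mid v\in U_j\}\cup\{\bar n_f\mid f\in J_j\}.$$
It contains $z$ but not $\bar z$, so some edge of $G_J$ must lead out of it. By inspection, only the edge $t_2\Rightarrow\bar p_2$ can do so, and only if $j=1$ and $t_2\in U_2$. This gives (18). ∎

In this construction there is always a walk through $\bar z,\bar p_1,p_2,z$. Moreover, if $z$ reaches every signed vertex, then every signed vertex reaches $\bar z$. So, after deleting $r$, the same proof shows NP-completeness for strong connectivity without a root, where each signed vertex must reach each other by a walk.

## References

[1] T. Abrishami, N. Bowler, A. Joó, F. Reich, Q. Tao: A structure theorem for rooted connectivity in bidirected graphs, arXiv:2509.23394.

[2] K. Ando, S. Fujishige, T. Nemoto: Decomposition of a bidirected graph into strongly connected components and its signed poset structure, *Discrete Applied Mathematics* **68** (1996), 237–248.

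[3] A. Bouchet: Representability of Δ-matroids, in: *Combinatorics* (Eger, 1987), North-Holland, Amsterdam, 1988, 167–182.

[4] A. Bouchet, W. H. Cunningham: Delta-matroids, jump systems, and bisubmodular polyhedra, *SIAM Journal on Discrete Mathematics* **8** (1995), 17–32.

[5] P. M. Camerini, G. Galbiati, F. Maffioli: Random pseudo-polynomial algorithms for exact matroid problems, *Journal of Algorithms* **13** (1992), 258–273.

[6] J. Edmonds, R. Giles: A min-max relation for submodular functions on graphs, *Annals of Discrete Mathematics* **1** (1977), 185–204.

[7] J. Edmonds, E. L. Johnson: Matching: a well-solved class of integer linear programs, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, 89–92.

[8] S. Fortune, J. Hopcroft, J. Wyllie: The directed subgraph homeomorphism problem, *Theoretical Computer Science* **10** (1980), 111–121.

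[9] A. Frank: How to make a digraph strongly connected, *Combinatorica* **1** (1981), 145–153.

[10] A. Frank: An algorithm for submodular functions on graphs, *Annals of Discrete Mathematics* **16** (1982), 97–120.

[11] J. F. Geelen, S. Iwata, K. Murota: The linear delta-matroid parity problem, *Journal of Combinatorial Theory, Series B* **88** (2003), 377–398.

[12] R. Giles: Optimum matching forests I, II, III, *Mathematical Programming* **22** (1982), 1–11, 12–38, 39–51.

[13] S. Iwata, Y. Kobayashi: A weighted linear matroid parity algorithm, arXiv:1905.13371.

[14] T. Király, Y. Yokoi: Equitable partitions into matchings and coverings in mixed graphs, arXiv:1811.07856.

[15] T. Koana, M. Wahlström: Faster algorithms on linear delta-matroids, in: *Proceedings of STACS 2025*.

[16] L. Lovász: Flats in matroids and geometric graphs, in: *Combinatorial Surveys*, Academic Press, London, 1977, 45–86.

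[17] L. Lovász: On determinants, matchings, and random algorithms, in: *Fundamentals of Computation Theory*, Akademie-Verlag, Berlin, 1979, 565–574.

[18] L. Lovász, M. Saks, A. Schrijver: Orthogonal representations and connectivity of graphs, *Linear Algebra and its Applications* **114/115** (1989), 439–454.

[19] C. L. Lucchesi, D. H. Younger: A minimax theorem for directed graphs, *Journal of the London Mathematical Society* (2) **17** (1978), 369–374.

[20] T. Matsuoka, S. Sato: Making bidirected graphs strongly connected, arXiv:1709.00824.

[21] K. Mulmuley, U. V. Vazirani, V. V. Vazirani: Matching is as easy as matrix inversion, *Combinatorica* **7** (1987), 105–113.

[22] A. Schrijver: Total dual integrality of matching forest constraints, *Combinatorica* **20** (2000), 575–588.

[23] J. T. Schwartz: Fast probabilistic algorithms for verification of polynomial identities, *Journal of the ACM* **27** (1980), 701–717.

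[24] B. Szegedy, C. Szegedy: Symplectic spaces and ear-decomposition of matroids, *Combinatorica* **26** (2006), 353–377.

[25] W. T. Tutte: The factorization of linear graphs, *Journal of the London Mathematical Society* **22** (1947), 107–111.
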